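# JOINT SCREENING OF A WHOLE LASSO DICTIONARY AT THE COST OF ONE TEST

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with safe screening for the LASSO problem with $n$ atoms in $\mathbb R^m$. A joint test of Herzet and Drémeau costs $O(m+\log n)$ operations, against $O(mn)$ for the standard test, but it may discard far fewer atoms. We show that, for every dictionary and every fixed margin $\epsilon$, one joint test of cost $O(m+\log n)$ can match the standard test up to that margin. The test is deterministic and always safe. It relies on precomputed tables of size $m^{O(1)}n^{O(1/\epsilon^2)}$, and the order of this exponent is optimal for tests that cut one presorted list. A variant uses a number of test vectors governed by the metric entropy of the dictionary rather than by $n$. Finally, we show that sphere and dome regions cannot offer such guarantees, and that the safe region itself can be dispensed with.

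**Index Terms:** $\ell_1$-norm minimization, LASSO, safe screening, dimension reduction.

## 1. Introduction

Describing a signal with a few elements of a large dictionary is a basic task in signal processing and learning. Given $y\in\mathbb R^m$ and a dictionary $A=[a_1\dots a_n]$ of $n\ge2$ unit-norm atoms, a common approach is the nonnegative LASSO problem

$$x^\star_\lambda\in\arg\min_{x\ge0}P_\lambda(y,x),\qquad P_\lambda(y,x)=\tfrac12\|y-Ax\|^2+\lambda\|x\|_1, \tag{1}$$

where $\lambda>0$ and $\|\cdot\|$ is the Euclidean norm. The signed LASSO corresponds to the dictionary $[A,-A]$.

Safe screening, introduced by El Ghaoui *et al.* [1], shrinks (1) by certifying that some entries of $x^\star_\lambda$ vanish. Later works use smaller safe regions [2–4] or fast approximate dictionaries [5], but still run one test per atom. Herzet and Drémeau [6] instead test all the atoms of a sphere or a dome at once; see also [7]. With $L$ regions, their procedure costs $O(Lm+L\log n)$. It comes with no bound on what is lost relative to the standard test, and we will see that it may screen only $L$ atoms when $n-1$ could be screened. In this paper, we obtain an arbitrarily small loss, on any dictionary, at the order of on-line cost that [6] has for $L=1$.

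Related questions arise in nearest neighbor search. The tables of [8] have size $n^{O(1/\epsilon^2)}$ but are randomized. Replicating them to cover all queries multiplies the query time by the dimension, and the construction may still fail [9, Sec. 3]. Las Vegas structures [10] control only the expected time of a query chosen in advance. The deterministic structures of [11] and [12] approximate distances within factors $3+\epsilon$ and $O(\log\log n)$, whereas a small screening margin calls for a factor close to 1. Closest to our work, [13] computes in sublinear time a short sketch of an adaptively chosen query that preserves its distances to the data. That algorithm can err, and its cost carries a factor $(mn)^{o(1)}$. Our tests never err, and their worst-case cost is linear in $m$.

## 2. Some Optimality Considerations

A vector $x^\star_\lambda\ge0$ solves (1) if and only if $\theta^\star_\lambda=(y-Ax^\star_\lambda)/\lambda$ satisfies

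$$\langle a_i,\theta^\star_\lambda\rangle\le1,\qquad(\langle a_i,\theta^\star_\lambda\rangle-1)\,x^\star_\lambda(i)=0\qquad\text{for all }i. \tag{2}$$

Expanding the square in (1) and using (2) gives, for all $x\ge0$,

$$P_\lambda(y,x)-P_\lambda(y,x^\star_\lambda)\ge\tfrac12\|A(x-x^\star_\lambda)\|^2. \tag{3}$$

In particular, the dual solution $\theta^\star_\lambda$ does not depend on the choice of $x^\star_\lambda$.

## 3. Existing Screening Methodologies

A region is *safe* if it contains $\theta^\star_\lambda$. For a safe sphere $\{\theta:\|\theta-c\|\le1-\tau\}$, condition (2) yields the standard test

$$\langle a_i,c\rangle<\tau\ \Rightarrow\ x^\star_\lambda(i)=0. \tag{4}$$

We leave aside the trivial case $c=0$.

A joint test screens all the atoms of a region $\mathcal G$ when $\max_{a\in\mathcal G}\langle a,c\rangle<\tau$. The main result of [6] makes this condition explicit for two regions built on a *test vector* $t$. The sphere $\{a:\|a-t\|\le r\}$ passes if and only if

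$$\langle t,c\rangle<\tau-r\|c\|. \tag{5}$$

For $\|t\|=1$ and $\tau\le\|c\|$, the dome $\{a:\|a\|\le1,\ \langle a,t\rangle\ge\delta\}$ passes if and only if $\langle t,c\rangle<\tau$ and

$$\delta>\frac{\langle t,c\rangle\tau+\sqrt{\|c\|^2-\langle t,c\rangle^2}\sqrt{\|c\|^2-\tau^2}}{\|c\|^2}. \tag{6}$$

The atoms are sorted off-line for each test vector. The outcome of a test is then a cut in a stored list, found by bisection. We keep this convention. Writing out the surviving atoms costs one more operation per survivor.

## 4. Joint Screening Procedures with Guarantees

We first state the new test. We then compare it with spheres and domes, and finally remove the need for a safe region.

An *operation* is an arithmetic operation, a square root or a comparison on real numbers, or the following of a pointer. All constants hidden in $O(\cdot)$ are absolute.

### 4.1. Screening the atoms belonging to a truncated polytope

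A dome is the unit ball cut by a half-space. We cut the polytope $\mathcal K=\mathrm{conv}\{\pm a_i\}$ instead:

$$\mathcal G(t,\delta)=\{a\in\mathcal K:\langle a,t\rangle\le\delta\}.$$

We also store many test vectors, but use only one of them for a given $c$.

Let $\|u\|_A=\max_i|\langle a_i,u\rangle|$. An *$\epsilon$-selector* is a finite set of test vectors, together with a deterministic algorithm mapping every $u$ with $\|u\|\le1$ to a pointer to a test vector $t(u)$ such that

$$\|u-t(u)\|_A\le\epsilon. \tag{7}$$

Let $M_A(\epsilon)$ be the least number of test vectors for which (7) can be met, regardless of the time needed to find $t(u)$.

**Theorem 1.** *Let $A$ be any dictionary and $0<\epsilon\le1/2$. The following $\epsilon$-selectors can be constructed deterministically.*

*(a) One has on-line cost $O(m\log(1/\epsilon))$. Its memory and construction time are $m^{O(1)}n^{O(1/\epsilon^2)}$.*

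*(b) The other has on-line cost $O(m\log(m/\epsilon))$. It has $M^{O(1)}$ test vectors, memory $(mM)^{O(1)}$ and construction time $(mnM)^{O(1)}$. Here $M=M_A\big(\epsilon/(C\log(1/\epsilon))\big)$ and $C$ is an absolute constant.*

*With either selector, for any safe sphere and $t=t(c/\|c\|)$,*

$$\langle t,a_i\rangle<\frac{\tau}{\|c\|}-\epsilon\ \Rightarrow\ x^\star_\lambda(i)=0. \tag{8}$$

*Moreover, test (8) is passed by every atom such that*

$$\langle a_i,c\rangle<\tau-2\epsilon\|c\|. \tag{9}$$

*If a sorted list of the $\langle t,a_i\rangle$ is stored with each test vector, applying (8) to the whole dictionary takes $O(\log n)$ further operations.*

The proof is given in Appendix A. For fixed $\epsilon$, part (a) gives a total on-line cost of $O(m+\log n)$. Part (b) is optimal for each dictionary separately, up to a constant power in the number of test vectors and a logarithmic factor in the accuracy. In particular, its selector stays bounded in size when a continuous dictionary is sampled more and more finely.

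The difficulty is that no linear sketch $S$ with few rows can serve all vectors $u$, because it has a kernel. We write $u$, up to rounding, as a sum $\sum_jD_jS^Tu_j$, where the $D_j$ are sign matrices and $\sum_j\|u_j\|=O(1)$. Each $u_j$ is short enough to address a table, which translates it into the coordinates of the single sketch $S$. The translated terms can then be added, and their total error does not grow with their number.

Several ingredients are borrowed. Hadamard mixing is used as in fast dimension reduction [14], and blockwise tables appear in [11, 15, 16]. The translation step is a greedy, constant-distortion form of the extension lemma behind terminal embeddings [17, 18]. We also use Maurey's sampling argument [19].

### 4.2. Relative effectiveness of the joint tests

Our procedure uses much more memory than that of [6]. The next result shows that extra memory would not help spheres and domes.

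**Proposition 1.** *Assume $\langle a_i,a_j\rangle\le1/2$ for $i\ne j$. Fix any $L$ test vectors, with $m-1>2048\ln(2n+2L)$. There is an instance of (1) with $\lambda=1$, $\|y\|\le9$ and $\|\theta^\star_\lambda\|=\sqrt{65}$ such that:*

- *$\langle a_i,\theta^\star_\lambda\rangle\le3/4$ for all $i\ne1$;*
- *whatever the safe sphere, a sphere or dome that is built on one of the test vectors and passes the joint test contains at most one atom.*

Random sign dictionaries meet these assumptions with $m=O(\log(nL))$. On this instance, (5) and (6) need $n-1$ tests to screen the $n-1$ inactive atoms, even if the test vectors are picked on-line among exponentially many in $m$. With $c=\theta^\star_\lambda$, $\tau=1$ and $\epsilon=1/70$, test (8) screens them all at once.

Next, the order of the exponent in Theorem 1(a) is forced by the guarantee (9) itself.

**Proposition 2.** *Let $\epsilon\le1/6$, $\sigma=\lfloor1/(32\epsilon^2)\rfloor$ and $n\ge\sigma^2$. Assume $|\langle a_i,a_j\rangle|\le1/(4\sigma)$ for $i\ne j$. Consider a safe procedure that always keeps an initial segment of one of its stored orderings of the atoms, and screens every atom satisfying (9). Then it stores at least $\binom n\sigma\ge n^{\sigma/2}$ orderings.*

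Such dictionaries exist with $m=O(\sigma^2\log n)$. Both propositions are proved in Appendix B.

### 4.3. Low-complexity screening without a safe region

Building a good safe region usually requires an approximate solution of (1) and products with $A^T$. Reducing this cost is one of the questions raised in [6] and studied in [7]. No safe region, whatever its shape, screens more than the ideal region $\{\theta^\star_\lambda\}$. The following result approaches this ideal directly from $y$.

**Theorem 2.** *Let $\kappa,\Delta\in(0,1]$ and $\epsilon=\kappa^3\Delta^2/64$. After a deterministic preprocessing of $A$ with time and memory $m^{O(1)}n^{O(1/\epsilon^2)}$, the following holds. For every $y\neq0$ and $\lambda\ge\kappa\|y\|$, a safe joint test of cost $O(m\log(1/\epsilon)+\log n)$ screens every atom such that*

$$\langle a_i,\theta^\star_\lambda\rangle<1-\Delta .$$

*Each further value of $\lambda$ for the same $y$ costs $O(\log(n/\epsilon))$.*

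The proof is in Appendix B.

## 5. Practical Considerations

The margin can be removed by applying (4) to the survivors of (8). This returns exactly the output of the standard test, and computes inner products only for atoms with $\langle a_i,c\rangle\ge\tau-2\epsilon\|c\|$.

Memory can be traded for time by splitting the dictionary into $L$ parts of nearly equal size. Guarantee (9) is unchanged. The on-line cost becomes $O(Lm\log(1/\epsilon)+L\log n)$ and the memory $Lm^{O(1)}(2n/L)^{O(1/\epsilon^2)}$. Thus, for fixed $\epsilon$ and $\alpha\in(0,1]$, a memory of order $m^{O(1)}n^{1+\alpha}$ gives a cost of order $mn^{1-\Omega(\alpha\epsilon^2)}$.

Our results are complexity bounds. The absolute constants in our exponents are very large, so the construction is not practical as it stands, and we report no experiments.

## 6. Conclusions

We showed that the low cost of joint screening need not come with a large loss of effectiveness. For any dictionary and any fixed margin, polynomial preprocessing yields one test of cost $O(m+\log n)$ that matches the standard test up to that margin. When $\lambda/\|y\|$ is bounded below, the same holds with respect to the ideal safe region. It remains open whether the cost of Theorem 1(a) can be combined with the memory of Theorem 1(b), and whether the constants can be made practical.

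## Appendix A. Derivation of the Joint Test

We prove Theorem 1, using the facts and lemmas of Appendix C. For an integer $s\ge1$, let

$$\Xi_s=\{\xi\in\mathbb Z^n:\|\xi\|_1\le s\},\qquad|\Xi_s|\le(2n+1)^s,$$

where $n$ is the number of columns of the matrix under consideration.

### A.1. Reduction to score vectors

Given a selector, (7) shows that $\langle a,c\rangle/\|c\|$ and $\langle a,t\rangle$ differ by at most $\epsilon$ on $\mathcal K$. Hence $\mathcal G(t,\delta)$ passes the joint test whenever $\delta<\tau/\|c\|-\epsilon$, which gives (8). The same bound shows that (9) implies the inequality in (8). The cut is found by bisection. It remains to construct the selectors.

Let $\epsilon_1=\epsilon/11$. It suffices to map $u$ to a pointer to a precomputed *score vector* $p\in\mathbb R^n$ with

$$\|A^Tu-p\|_\infty\le\epsilon_1. \tag{10}$$

Indeed, let $s_1=\lceil\epsilon_1^{-2}\rceil$. If $p$ is returned for some $u$, then for all $\xi\in\Xi_{s_1}$,

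$$\langle p,\xi\rangle\le\|A\xi\|+\epsilon_1s_1\le\|A\xi\|+2\sqrt{s_1}.$$

Lemma 3 with $\rho=1$ then finds $t$ with $\|p-A^Tt\|_\infty\le10\epsilon_1$. This $t$ satisfies (7) for every $u$ leading to $p$. Off-line, we run at most $s_1$ greedy steps on each score vector and store the resulting $t$ in its place.

From now on, $\gamma=224$ and $\beta$ is the constant of Fact 2. We let $s$ be the smallest power of two such that

$$\omega:=s^{-1/2}\le\epsilon_1/(73\beta\gamma^2),$$

and we set $\nu=\lceil\log_8(1/\omega)\rceil$. Thus $s=O(1/\epsilon^2)$ and $\nu=O(\log(1/\epsilon))$.

### A.2. Compression

Let $F$ be a matrix with columns $f_1,\dots,f_n\in\mathbb R^d$ of norm at most 1. A finite set $X$ containing these columns is a *skeleton* of $F$ if, for each $\xi\in\Xi_s$,

$$F\xi=x_0+\sum_{l\ge1}x_l,\qquad\sum_{l\ge1}\|x_l\|\le\sqrt s, \tag{11}$$

where $x_0,x_1,\dots$ are finitely many scalar multiples of elements of $X$. The set $F\Xi_s$ is always a skeleton; we call it the trivial one.

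**Lemma 1.** *There is an absolute integer $C_0$ with the following property. Let $X$ be a skeleton of $F$, and let $k$ be a power of two with $\max(d,|X|)\le2^k$. In time $(ns2^k)^{O(1)}$ one can construct:*

- *a matrix $T\in\mathbb R^{C_0k\times d}$ with $\|Tx\|\le\|x\|$ for all $x\in X$;*
- *tables of size $2^{O(k)}$, by means of which every $u\in\mathbb R^d$ is mapped to a vector $z$ with*

$$\|z\|\le\gamma\|u\|,\qquad|\langle f_i,u\rangle-\langle Tf_i,z\rangle|\le\gamma\omega\|u\|\quad\text{for all }i.$$

*Computing $z$ costs $O((d+k)\nu)$ if $d\le k^2$, and $O(d\nu+d\log(2d/k))$ otherwise.*

*Proof.* **The sketch.** Let $B$ be the smallest power of two with $Bk\ge d$. Pad all vectors with zeros and cut them into $B$ blocks of length $k$. Let $H=(h_{jb})$ be the Sylvester–Hadamard matrix of order $B$. It is symmetric, its entries are $\pm1$, its first row consists of ones, and $H^2=BI$. Let $D_j$ be the diagonal matrix that multiplies block $b$ by $h_{jb}$. Note that $D_1=I$.

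Apply Fact 1 to the vectors $D_jx$ with $x\in X$ and $j\le B$, together with a copy of the digit set $\mathcal Q_k$ (Appendix C) in each block. There are at most $2^{9k}$ such vectors. After adding zero rows if needed, we get $S=[S_1\dots S_B]$ with $C_0k$ rows such that

$$\|x\|\le\|SD_jx\|\le2\|x\|\quad(x\in X),\qquad\|q\|\le\|S_bq\|\le2\|q\|\quad(q\in\mathcal Q_k). \tag{12}$$

We take for $T$ the first $d$ columns of $S/2$.

Every unit vector $v\in\mathbb R^k$ is within $1/8$ of some $q\in\mathcal Q_k$. Hence the operator norm satisfies $\|S_b\|\le9/4+\|S_b\|/8$, so $\|S_b\|\le3$. It follows that $\|S_bv\|\ge7/8-3/8=1/2$. The matrix $R_b=S_b(S_b^TS_b)^{-1}$ is therefore well defined, with

$$S_b^TR_b=I,\qquad\|R_b\|\le2.$$

**The translation tables.** For $\xi\in\Xi_s$, (11) and (12) give

$$\|SD_jF\xi\|\le2\|x_0\|+2\sqrt s\le2\|Sx_0\|+2\sqrt s\le2\|SF\xi\|+6\sqrt s.$$

Let $q\in\mathcal Q_{C_0k}$, so that $\|q\|\le2$. Lemma 3 then applies with $G=SF$, $p_i=\langle SD_jf_i,q\rangle$ and $\rho=2$. It provides a vector $Z_j(q)$ such that

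$$\|Z_j(q)\|\le12,\qquad|\langle SD_jf_i,q\rangle-\langle Sf_i,Z_j(q)\rangle|\le20\omega\quad\text{for all }i. \tag{13}$$

We store all the $Z_j(q)$. We also tabulate each $R_b$ on $\mathcal Q_k$ and, if $B\le k$, the matrix $H$ on $\mathcal Q_B$. The time and memory are as claimed.

**The on-line algorithm.** Let $u^{(b)}$ be the blocks of $u$, and let $[\cdot]$ be the rounding of Lemma 2.

1. Form the matrix $W$ with columns $w_b=R_b[u^{(b)}]$.
2. If $B\le k$, obtain $\tilde W$ by applying $[\cdot]$ to each row of $W$, and compute $U=\tilde WH/B$ row by row from the table of $H$. Otherwise set $\tilde W=W$ and compute $U=\tilde WH/B$ by the fast Hadamard transform.
3. For each nonzero column $u_j$ of $U$, compute the digits $q_{jl}$ of $u_j/\|u_j\|$ and set $z_j=\|u_j\|\sum_{l<\nu}8^{-l}Z_j(q_{jl})$. For a zero column, set $z_j=0$.
4. Return $z=2\sum_jz_j$.

Steps 1, 3 and 4 cost $O(Bk\nu)$. Step 2 costs $O(Bk\nu)$ if $B\le k$, which holds exactly when $d\le k^2$. Otherwise it costs $O(Bk\log B)$. Since $Bk\le\max(2d,k)$, the cost bounds follow.

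**Accuracy.** We have $\|W\|_{\rm F}\le4\|u\|$ in Frobenius norm. Hence $\|\tilde W-W\|_{\rm F}\le4\omega\|u\|$ and $\|\tilde W\|_{\rm F}\le8\|u\|$. By the Cauchy–Schwarz inequality,

$$\sum_j\|u_j\|\le\sqrt B\,\|U\|_{\rm F}=\|\tilde W\|_{\rm F}\le8\|u\|. \tag{14}$$

Let $\hat u=\sum_jD_jS^Tu_j$. Since $UH=\tilde W$, block $b$ of $\hat u$ equals

$$S_b^T\tilde w_b=[u^{(b)}]+S_b^T(\tilde w_b-w_b).$$

Therefore $\|\hat u-u\|\le\omega\|u\|+3\cdot4\omega\|u\|=13\omega\|u\|$.

From (13), $\sum_l8^{-l}\le8/7$ and $\|SD_jf_i\|\le2$, we get $\|z_j\|\le14\|u_j\|$ and

$$|\langle SD_jf_i,u_j\rangle-\langle Sf_i,z_j\rangle|\le2\|u_j-[u_j]\|+\tfrac87\cdot20\omega\|u_j\|\le25\omega\|u_j\|.$$

We sum over $j$, using (14) and $\langle f_i,\hat u\rangle=\sum_j\langle SD_jf_i,u_j\rangle$. This gives $\|z\|\le224\|u\|$ and

$$|\langle f_i,u\rangle-\langle Tf_i,z\rangle|\le(13+200)\,\omega\|u\|.\qquad\square$$

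### A.3. Proof of Theorem 1(a)

Let $k$ be the smallest power of two with $2^k\ge\max(2C_0m,(2n+1)^s)$. Then $2^k=m^{O(1)}n^{O(1/\epsilon^2)}$.

We first construct a matrix $G$ with $O(\min(m,k))$ rows and with columns $g_i$ of norm at most 1. We also give a map $u\mapsto z$ of cost $O(m\nu)$ such that, for $\|u\|\le1$,

$$\|z\|\le\gamma^2,\qquad|\langle a_i,u\rangle-\langle g_i,z\rangle|\le2\gamma^2\omega\quad\text{for all }i. \tag{15}$$

If $m\le k$, take $G=A$ and $z=u$. Otherwise we compress twice. The first compression shortens the vector enough to pay for the fast Hadamard transform in the second.

**First compression.** Split the coordinates into $J=\lceil m/k^2\rceil$ groups of size at most $k^2$. Note that $Jk\le m/k+k\le2m$. Let $a_i^h$ and $u^h$ denote the restrictions to group $h$.

In each group, apply Lemma 1 with the trivial skeleton to the vectors $a_i^h/\|a_i^h\|$, read as $0$ when $a_i^h=0$. This gives $T_h$ and $z^h$. Concatenate the results into $a_i'=(T_ha_i^h)_h$ and $u'=(z^h)_h$. Then $\|a_i'\|\le1$, $\|u'\|\le\gamma$, and

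$$|\langle a_i,u\rangle-\langle a_i',u'\rangle|\le\gamma\omega\sum_h\|a_i^h\|\,\|u^h\|\le\gamma\omega .$$

The cost is $O((m+Jk)\nu)=O(m\nu)$.

**Second compression.** The new dimension is $d=C_0kJ\le2C_0m\le2^k$. Apply Lemma 1 with the trivial skeleton to the $a_i'$ and the input $u'$. With $g_i=Ta_i'$, this gives (15).

The cost is $O(m\nu+d\log(2C_0J))$. If $J=1$, the second term is $O(k)=O(m)$. If $J\ge2$, then $d\le2C_0m/k$ and $\log_2(2C_0J)\le k+1$, so it is again $O(m)$.

**Rounding.** Lemma 3 with $p=G^Tv$, $\|v\|\le1$ and $\rho=1$ shows that $M_G(10\omega)\le|\Xi_s|$. Apply Lemma 4 with $\delta=10\omega$ to $z/\gamma^2$. In $O(m\nu)$ operations, it selects one of at most $|\Xi_s|$ stored vectors $v$, with

$$\|z-\gamma^2v\|_G\le71\gamma^2\omega.$$

By (15), the score vector $p=\gamma^2G^Tv$ satisfies $\|A^Tu-p\|_\infty\le73\gamma^2\omega\le\epsilon_1$, which is (10). All the tables are built in time $(mns2^k)^{O(1)}=m^{O(1)}n^{O(1/\epsilon^2)}$. $\square$

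### A.4. Proof of Theorem 1(b)

**A small skeleton.** Let $r=\omega/\log_2s$ and start from $\mathcal F=\{0\}$. As long as an atom, or the midpoint of two elements of $\mathcal F$, is at distance more than $r$ from $\mathcal F$, add this point and its opposite.

The set $\mathcal F$ remains symmetric and contained in $\mathcal K$, and its points are more than $r$ apart. By Fact 2,

$$|\mathcal F|\le N_A(r/2)\le M_A(r/(2\beta))^\beta\le M^\beta,$$

provided the constant $C$ in the definition of $M$ is large enough. The process therefore stops, in time $(mnM)^{O(1)}$.

Let $F$ have the elements of $\mathcal F$ as columns. For $f,f'\in\mathcal F$, fix a decomposition

$$f+f'=2f''+e(f,f'),\qquad f''\in\mathcal F,\quad\|e(f,f')\|\le2r.$$

Let $X$ consist of $\mathcal F$ and all the $e(f,f')$, so that $|X|\le2|\mathcal F|^2$.

For $\xi\in\Xi_s$, the vector $F\xi$ is a sum of exactly $s$ elements of $\mathcal F$. Pairing them rewrites it as twice a sum of $s/2$ elements, plus error terms of total norm at most $rs$. Each further round of pairing halves the number of terms and doubles their weight, so it also contributes at most $rs$. After $\log_2s$ rounds, we obtain (11) with $x_0\in s\mathcal F$, because $rs\log_2s=\sqrt s$. Thus $X$ is a skeleton of $F$.

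**Compression.** Let $k$ be the smallest power of two with $2^k\ge\max(m,|X|)$, so that $2^k=(mM)^{O(1)}$. If $m>k$, take $T$ and $z$ from Lemma 1. Otherwise take $T=I$ and $z=u$. The cost is $O(m\nu+m\log m)$. Set $G=TF$.

**Rounding.** Any point of the symmetric convex hull of the columns of $G$ is the mean of a random signed column. The average of $s$ independent copies has mean square error at most $1/s$. So the point is within $\omega$ of some $G\xi/s$ with $\xi\in\Xi_s$.

By (11) with $x_0\in s\mathcal F$, and since $\|Tx\|\le\|x\|$ on $X$, the vector $G\xi/s$ is within $\omega$ of $T\mathcal F$. Hence $N_G(2\omega)\le|\mathcal F|$, and Fact 2 gives

$$M_G(2\beta\omega)\le|\mathcal F|^\beta\le M^{\beta^2}.$$

Apply Lemma 4 with $\delta=2\beta\omega$ to $z/\gamma$, and let $v$ be its output. For each atom $a_i$, fix $f(i)\in\mathcal F$ within $r$ of it, and define $p_i=\gamma\langle Tf(i),v\rangle$. Then

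$$|\langle a_i,u\rangle-p_i|\le r+\gamma\omega+\gamma(14\beta+1)\omega\le17\beta\gamma\omega\le\epsilon_1,$$

which is (10).

There are at most $M^{\beta^2}$ score vectors, and the tables have size $(mM)^{O(1)}$. Finally, $M\ge M_A(\epsilon)\ge1/\epsilon$ because $\langle a_1,u\rangle$ ranges over $[-1,1]$. Thus $s=O(M^2)$, and the construction time is $(mnM)^{O(1)}$. $\square$

## Appendix B. Proofs of Propositions 1 and 2 and of Theorem 2

### B.1. Proof of Proposition 1

Let $e$ be uniform on the unit sphere of $a_1^\perp$. For any fixed $v$, the standard bound on spherical caps gives

$$\Pr\big(|\langle e,v\rangle|>\|v\|/32\big)\le2\exp(-(m-1)/2048).$$

By a union bound, we can fix $e$ such that $|\langle e,v\rangle|\le\|v\|/32$ for all atoms and all test vectors $v$.

Set $\theta=a_1+8e$ and $y=\theta+a_1$. Then $\langle a_1,\theta\rangle=1$ and $\langle a_i,\theta\rangle\le3/4$ for $i\ne1$. By (2), the vector $(1,0,\dots,0)$ solves (1) for $\lambda=1$, and $\theta^\star_\lambda=\theta$. Also $\|\theta\|^2=65$ and $\|y\|^2=68$. Every test vector satisfies $|\langle t,\theta\rangle|\le\frac54\|t\|$.

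Suppose a region passes the joint test for some safe sphere. Every point $a$ of the region with $\|a\|\le1$ then satisfies

$$\langle a,\theta\rangle\le\langle a,c\rangle+1-\tau<1. \tag{16}$$

Distinct atoms are at distance at least 1, so it suffices to show that the atoms of the region are at distance less than $1/2$ from $t$.

*Dome.* By (16), the dome satisfies (6) with $c=\theta$ and $\tau=1$. Hence $\delta>(-1.25+8\cdot7.9)/65>7/8$. Its atoms satisfy $\|a_i-t\|^2\le2-2\delta<1/4$.

*Sphere.* Suppose it contains an atom and has radius $r\ge1/2$. We exhibit a point violating (16). Write $\langle t,\theta\rangle\ge-\frac54\|t\|$, and note that the sphere also contains the point $w$ of the unit ball closest to $t$.

If $\|t\|\le1$, consider $a=(1-\mu)t+\mu e$ with $\mu=1/3$. Then $\|a\|\le1$, and $\|a-t\|\le\frac13\sqrt{2+1/16}<1/2$, so $a$ is in the sphere. But $\langle a,\theta\rangle\ge8/3-5/6>1$, contradicting (16). Thus $r<1/2$ when $\|t\|\le1$, as required.

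If $\|t\|>1$, we argue with $w=t/\|t\|$ in place of $t$. The unit vectors of the sphere are those with $\langle a,w\rangle\ge\delta$ for some $\delta$. By convexity, the sphere contains the dome with parameters $(w,\delta)$, which contains the same atoms and also passes the test. Since $|\langle w,\theta\rangle|\le5/4$, the dome case shows that these atoms are at distance less than $1/2$ from $w$. So there is at most one. $\square$

### B.2. Proof of Proposition 2

Let $I$ be a set of $\sigma$ indices. The matrix $A_I^TA_I$ differs from the identity by a matrix whose rows have $\ell_1$ norm at most $1/4$. Hence $w=(A_I^TA_I)^{-1}\mathbf 1$ exists and $\|w\|_\infty\le4/3$.

The vector $\theta=A_Iw$ satisfies $\langle a_i,\theta\rangle=1$ for $i\in I$ and $\langle a_i,\theta\rangle\le1/3$ otherwise. Moreover $\|\theta\|^2=\langle w,\mathbf 1\rangle\le2\sigma$, so $2\epsilon\|\theta\|\le1/2$.

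Take $\lambda=1$ and $y=\theta+A_I\mathbf 1$. By (2), the indicator vector of $I$ solves (1), and the sphere with $c=\theta$ and $\tau=1$ is safe. Safety forces the procedure to keep $I$, and (9) forces it to screen all other atoms. Thus every set of $\sigma$ atoms is an initial segment of a stored ordering. Each ordering has only one initial segment of that length. $\square$

### B.3. Proof of Theorem 2

Scaling $y$ and $\lambda$ by the same factor changes neither $\theta^\star_\lambda$ nor the support of $x^\star_\lambda$, so we assume $\|y\|=1$. If $\lambda>1$, then $x^\star_\lambda=0$ and we screen all atoms. Assume now $\kappa\le\lambda\le1$.

**Preprocessing.** Build the $\epsilon$-selector of Theorem 1(a). Let $s_0=\lceil\epsilon^{-2}\rceil$ and

$$\mathcal S=\{\xi/(2\kappa s_0):\xi\in\Xi_{s_0},\ \xi\ge0\}.$$

For each test vector $t$ and each multiple $\lambda'$ of $\epsilon$ in $[0,1]$, find by enumeration a minimizer $\hat x$ over $\mathcal S$ of

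$$Q(x)=\tfrac12+\tfrac12\|Ax\|^2-\langle t,Ax\rangle+\lambda'\|x\|_1 .$$

Sort the atoms by their inner products with $t'=t-A\hat x$. This fits in the stated time and memory.

**The test.** Compute $t=t(y)$, and find $\lambda'$ with $|\lambda-\lambda'|\le\epsilon$ by bisection. Screen the atoms such that $\langle a_i,t'\rangle<\lambda(1-\Delta/2)$. The costs are as stated, since $t$ does not depend on $\lambda$.

**Analysis.** On $\mathcal S$ we have $|P_\lambda(y,x)-Q(x)|\le2\epsilon\|x\|_1\le\epsilon/\kappa$. Also $\lambda\|x^\star_\lambda\|_1\le P_\lambda(y,0)=1/2$, so $2\kappa\|x^\star_\lambda\|_1\le1$.

Consider the random vector equal to $1/(2\kappa)$ times the $i$th canonical vector with probability $2\kappa x^\star_\lambda(i)$, and to $0$ with the remaining probability. The average $\bar x$ of $s_0$ independent copies lies in $\mathcal S$ and has mean $x^\star_\lambda$. Since the $\ell_1$ norm is linear on nonnegative vectors,

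$$\mathbb E\,P_\lambda(y,\bar x)-P_\lambda(y,x^\star_\lambda)=\tfrac12\mathbb E\|A(\bar x-x^\star_\lambda)\|^2\le\frac1{8\kappa^2s_0}\le\frac\epsilon\kappa .$$

Hence $P_\lambda(y,\hat x)-P_\lambda(y,x^\star_\lambda)\le3\epsilon/\kappa$. By (3), $\|A(\hat x-x^\star_\lambda)\|\le3\sqrt{\epsilon/\kappa}$. Therefore

$$\|\lambda\theta^\star_\lambda-t'\|_A\le\epsilon+3\sqrt{\epsilon/\kappa}\le4\sqrt{\epsilon/\kappa}=\kappa\Delta/2\le\lambda\Delta/2 .$$

A screened atom thus satisfies $\langle a_i,\theta^\star_\lambda\rangle<1$, and the test is safe by (2). The same bound shows that every atom with $\langle a_i,\theta^\star_\lambda\rangle<1-\Delta$ is screened. $\square$

## Appendix C. Auxiliary Technical Lemmas

We use two published results. For any matrix $G$, define $\|\cdot\|_G$ and $M_G$ as in Section 4.1. Let $N_G(r)$ be the least number of Euclidean balls of radius $r$ covering the symmetric convex hull of its columns.

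**Fact 1** (deterministic Johnson–Lindenstrauss lemma [20]). *Given $N\ge2$ vectors of $\mathbb R^d$, a deterministic algorithm polynomial in $N$ and $d$ computes a matrix $S$ with $O(\log N)$ rows such that $\|x\|\le\|Sx\|\le2\|x\|$ for each of them.*

**Fact 2** (duality of metric entropy [21], applied in the span of the columns). *There is an absolute constant $\beta\ge1$ such that, for all $G$ and $r>0$,*

$$M_G(\beta r)\le N_G(r)^\beta,\qquad N_G(\beta r)\le M_G(r)^\beta.$$

Lemma 2 describes how tables are addressed, Lemma 3 fills the translation tables, and Lemma 4 performs the final rounding. The *digit set* in dimension $d$ is

$$\mathcal Q_d=\{q\in(4\sqrt d)^{-1}\mathbb Z^d:\|q\|\le9/8\}.$$

**Lemma 2.** *We have $|\mathcal Q_d|\le2^{7d}$, and a table indexed by $\mathcal Q_d$ can be accessed in $O(d)$ operations. Every $v\in\mathbb R^d$ with $\|v\|\le1$ is within $1/8$ of $\mathcal Q_d$. It has digits $q_0,\dots,q_{\nu-1}\in\mathcal Q_d$, computable in $O(d\nu)$ operations, such that*

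$$\Big\|v-\sum_{l<\nu}8^{-l}q_l\Big\|\le\omega.$$

*For arbitrary $v\ne0$, let $[v]=\|v\|\sum_l8^{-l}q_l$, where the $q_l$ are the digits of $v/\|v\|$, and let $[0]=0$. Then $\|v-[v]\|\le\omega\|v\|$. If a matrix $R$ with $O(d)$ rows is tabulated on $\mathcal Q_d$, computing $R[v]$ costs $O(d\nu)$.*

*Proof.* For $q\in\mathcal Q_d$, the integer vector $4\sqrt d\,q$ has $\ell_1$ norm at most $4.5d$. Encode each entry by a sign bit, its absolute value in unary, and a separator. This is a prefix-free code of length at most $7d$. A table is stored as a binary tree on these words.

If $\|v\|\le1$, rounding each coordinate to a nearest multiple of $1/(4\sqrt d)$ gives $q_0\in\mathcal Q_d$ with $\|v-q_0\|\le1/8$. By the $\ell_1$ bound above, this takes $O(d)$ operations even if each integer is found by counting. Repeat with $8(v-q_0)$. After $\nu$ rounds, the error is at most $8^{-\nu}\le\omega$. The remaining claims follow by scaling and linearity. $\square$

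**Lemma 3.** *Let $s\ge1$ be any integer and $\rho>0$, and let $G$ have columns $g_1,\dots,g_n$ of norm at most 2. Suppose that $p\in\mathbb R^n$ satisfies*

$$\langle p,\xi\rangle\le\rho\,(2\|G\xi\|+6\sqrt s)\qquad\text{for all }\xi\in\Xi_s.$$

*Then fewer than $s$ greedy steps, each of polynomial cost, produce $\xi\in\Xi_s$ such that $z=(\rho/\sqrt s)\,G\xi$ satisfies*

$$\|z\|\le6\rho,\qquad\|p-G^Tz\|_\infty\le10\rho/\sqrt s.$$

*Proof.* Let $\eta=\rho/\sqrt s$ and $\Phi(\xi)=\langle p,\xi\rangle-\frac\eta2\|G\xi\|^2$. Start from $\xi=0$. While some $i$ satisfies $|p_i-\eta\langle g_i,G\xi\rangle|>10\eta$, add the sign of this difference to $\xi_i$. Each step increases $\Phi$ by more than $10\eta-\frac\eta2\|g_i\|^2\ge8\eta$.

For $\xi\in\Xi_s$ and $\zeta=\|G\xi\|/\sqrt s$, the hypothesis gives

$$\Phi(\xi)\le\eta s\,(2\zeta+6-\zeta^2/2)\le8\eta s.$$

After $s$ steps we would have $\xi\in\Xi_s$ and $\Phi(\xi)>8\eta s$, so the process stops earlier. The stopping rule is the bound on $p-G^Tz$. At termination $\Phi(\xi)\ge0$, which forces $\zeta\le6$, that is, $\|z\|\le6\rho$. $\square$

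**Lemma 4.** *Let $G\in\mathbb R^{d\times n}$ have columns of norm at most 1, and let $\delta>0$. In time $(n2^dM_G(\delta))^{O(1)}$ one can construct a set $\mathcal V$ with $|\mathcal V|\le M_G(\delta)$ and tables of size $2^{O(d)}|\mathcal V|$ with the following property. Given $z$ with $\|z\|\le1$, one finds in $O(d\nu)$ operations a pointer to $v\in\mathcal V$ such that $\|z-v\|_G\le7\delta+\omega$.*

*Proof.* Start from $\mathcal V=\{0\}$. Treat every pair $(q,v)\in\mathcal Q_d\times\mathcal V$, including the pairs created along the way, as follows. Look for $v'\in\mathcal V$ with $\|q+v/8-v'\|_G\le6\delta$. If there is none, add $v'=q+v/8$ to $\mathcal V$. In both cases, store $\mathrm{next}(q,v)=v'$.

By induction, all elements of $\mathcal V$ have Euclidean norm at most 3. The points of $\mathcal V/3$ thus lie in the unit ball and are more than $2\delta$ apart in $\|\cdot\|_G$. No two of them can be within $\delta$ of the same test vector, so $|\mathcal V|\le M_G(\delta)$.

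On-line, compute the digits $q_l$ of $z$. Set $v_\nu=0$ and $v_l=\mathrm{next}(q_l,v_{l+1})$ for $l=\nu-1,\dots,0$, and return $v_0$. By telescoping,

$$\sum_{l<\nu}8^{-l}q_l-v_0=\sum_{l<\nu}8^{-l}\,(q_l+v_{l+1}/8-v_l).$$

The right-hand side has seminorm at most $\frac87\cdot6\delta\le7\delta$. Adding the error $\omega$ of Lemma 2 completes the proof. $\square$
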